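# Polling Prosumers to Equilibrium: A Sharp $\log_2 N$ Threshold for Sequential Best Response with Storage Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the order in which a power company polls $N$ prosumers during sequential best response, in the energy trading game of El Rahi et al. Each sweep polls every prosumer once, following a list. The lists are chosen, possibly at random, without regard to the game or the bids. We ask how many different lists are needed to halve the expected potential gap in a bounded number of sweeps, uniformly over $N$, the game and the initial bids. For risk-neutral prosumers without storage limits, two lists suffice. With storage limits, $r_N$ lists suffice if and only if $\liminf r_N/\log_2N>1$, and $(1-\delta)\log_2N$ lists force $\Omega(N^\delta)$ sweeps. A bounded halving time is then impossible for deterministic rules, and $\Theta(\log\log N)$ random bits per halving are necessary and sufficient. The upper bounds follow from a Cheeger-type inequality for scalar aggregative games whose best responses are nonincreasing, with slopes bounded away from $-1$. The same threshold holds for prosumers with piecewise linear loss aversion whose trades obey an explicit bound relative to their stored energy.

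## I. Introduction

Prosumers with storage can decide how much energy to trade now and how much to keep. When the price depends on the total load, these decisions form a game. A common way to reach its equilibrium is for the power company to poll the smart meters one at a time and collect a best response from each.

Several works use this procedure. The authors in [2] apply it to consumption scheduling. The authors in [1] propose it for prosumers under prospect theory (PT) and report simulated iteration counts for 10 to 70 prosumers. The work in [3] bounds the convergence rate of cyclic polling under affine prices, and remarks that a good polling order might speed it up.

Under classical game theory (CGT), the procedure is coordinate descent over a box, for a quadratic whose Hessian is proportional to $\boldsymbol I+\boldsymbol 1\boldsymbol 1^T$. The authors in [4] show that, on matrices of this type, every fixed order can be slower than random sampling by a factor of order $N^2$. Sampling with replacement gives a rate independent of $N$, even with box constraints [5]. On the unconstrained problem, so does a fresh uniformly random permutation in each sweep [6]. Random permutations are analyzed for further quadratics in [7], [8] and for smooth strongly convex functions in [9].

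These works compare two extremes: one fixed list, and rules that spend about $N\log N$ random bits per sweep. They do not determine *how many different lists a rate independent of $N$ requires*. To our knowledge this question has not been asked. Its answer depends on the storage limits. A prosumer held at a limit effectively drops out of the list, so the lists must work for every subpopulation at once.

### A. Contributions

We answer the question for rules that poll each prosumer once per sweep and do not depend on the game or the bids. Speed is measured by the worst-case number of sweeps needed to halve the expected potential gap.

1. For lists drawn independently from a fixed law, we show that one combinatorial constant determines this time up to a polynomial.
2. We locate the threshold for a bounded halving time at $\log_2N$ lists, including the leading constant. This reduces the randomness needed from order $N\log N$ bits to the optimal order $\log\log N$.
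3. We show that, for risk-neutral prosumers without storage limits, two alternating lists suffice.
4. We extend the threshold to piecewise linear loss aversion, under condition (5) below.

Section II sets up the model. Section III gives the results under CGT, Section IV treats PT, and Section V concludes. The proofs are in the appendices.

## II. System Model

We use the followers' game of [1] at a fixed base price. Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Prosumer $n$ has a net position $k_n$, equal to generation plus initial storage minus load. It buys $x_n\in\mathcal X_n=[-k_n,\,Q_{\max,n}-k_n]$ and earns
$$U_n=-\rho x_n+(k_n+x_n)\rho_f,\qquad \rho=\rho_{\rm base}+\alpha\sum_{m\in\mathcal N}x_m .$$
Here $\alpha>0$, and the future price $\rho_f$ is uniform on $[\rho_{\min},\rho_{\max}]$ with mean $\bar\rho$. Put $\theta=\rho_{\rm base}-\bar\rho$.

Let $\phi_n(\bar x_{-n})$ be the best response to the total bid $\bar x_{-n}$ of the others. Under CGT, prosumers maximize $\mathbb E U_n$, and $\phi_n$ is the projection of $-\theta/(2\alpha)-\bar x_{-n}/2$ onto $\mathcal X_n$.

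**Definition 1.** For $K\ge1$, a game is *$K$-regular* if each $\phi_n$ maps $\mathbb R$ onto $\mathcal X_n$, is nonincreasing, and is $\frac K{K+1}$-Lipschitz.

Every CGT game is $1$-regular.

### A. The potential gap

We treat the *margin* $x_0=(\bar\rho-\rho)/\alpha$ as an extra coordinate. With $\mathcal N_0=\{0\}\cup\mathcal N$, every profile satisfies $\sum_{n\in\mathcal N_0}x_n=-\theta/\alpha$.

Let $\chi_n(v)$ be the solution $x$ of $x=\phi_n(-\theta/\alpha-v-x)$. It is the bid that is a best response and leaves the margin at $v$, known in Cournot theory as the backward reply [10]. Put $\chi_0(v)=v$, and let $v^*$ solve $\sum_{\mathcal N_0}\chi_n(v^*)=-\theta/\alpha$. Define
$$g_n(x,z)=\int_z^\infty(x-\chi_n(v))_+\,dv+\int_{-\infty}^z(\chi_n(v)-x)_+\,dv,\qquad G(\boldsymbol x)=\sum_{n\in\mathcal N_0}g_n(x_n,v^*).$$
The *gap* $G$ is a version of the best-response potential of [11].

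**Lemma 1.** In a $K$-regular game:

(i) Each $\chi_n$ is nondecreasing and $K$-Lipschitz, and the unique pure Nash equilibrium (NE) is $x_n^*=\chi_n(v^*)$.

(ii) $\|\boldsymbol x-\boldsymbol x^*\|^2\le2KG(\boldsymbol x)$. A poll of $n$ that leaves the margin at $z$ lowers $G$ by $g_n(x_n,z)+\frac12(x_n-\chi_n(z))^2$.

(iii) Under CGT, no prosumer can gain more than $\alpha G(\boldsymbol x)$ by deviating.

*Proof:* See Appendix A.

### B. Polling rules

A *list* is an ordering of $\mathcal N$. In a *sweep*, the prosumers best respond one after another along a list. Let $\boldsymbol x^t$ be the profile after $t$ sweeps.

**Definition 2.** A *rule* is a possibly random sequence of lists $\pi_1,\pi_2,\dots$ that does not depend on the game or the bids. Its *halving time* on a class of games is the least $\tau$ such that $\mathbb EG(\boldsymbol x^\tau)\le G(\boldsymbol x^0)/2$ for every game in the class and every feasible $\boldsymbol x^0$.

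A rule *uses $r$ lists* if, over all random outcomes, its lists belong to one set of size at most $r$. A *menu rule* draws each list independently and uniformly from a fixed collection. For a menu rule, $\mathbb EG(\boldsymbol x^{j\tau})\le2^{-j}G(\boldsymbol x^0)$.

## III. Polling under CGT

### A. Characterization of fast rules

For disjoint $A,B\subseteq\mathcal N$, delete all other prosumers from a list $\pi$. Let $\mathrm{alt}_\pi(A,B)$ count the adjacent pairs that then have one member in each set.

**Definition 3.** Let $0<h\le1$ and $\ell\ge2/h$. A law on lists is *$(\ell,h)$-interleaving* if $\mathbb E\,\mathrm{alt}_\pi(A,B)\ge hm$ for all disjoint $A,B$ with $|A|=|B|=m\ge\ell$.

**Theorem 1.** Suppose that the law of each list, given the earlier lists, is $(\ell,h)$-interleaving. Then the halving time on $K$-regular games is at most $CK\ell^2/h^2$, where $C$ is an absolute constant.

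*Proof:* See Appendices B and C.

This bound is global and allows the set of binding storage limits to change at every poll. Every law is vacuously $(N,1)$-interleaving, so every rule has halving time $O(KN^2)$. Interleaving is also necessary.

**Theorem 2.** If a rule has halving time $\tau$ on CGT games, then for all disjoint $A,B$ with $|A|=|B|=m\ge1$,
$$\sum_{t=1}^{\tau}\mathbb E\,\mathrm{alt}_{\pi_t}(A,B)\ge m/8. \tag{1}$$

*Proof:* See Appendix D.

For lists drawn independently from one law, let $h^*$ be the minimum of $\mathbb E\,\mathrm{alt}_\pi(A,B)/|A|$ over nonempty disjoint sets of equal size. Theorems 1 and 2 give, on CGT games,
$$\frac1{8h^*}\le\tau\le\frac{4C}{(h^*)^4}. \tag{2}$$

### B. The number of lists

Let $\tau(N,r)$ be the least halving time on CGT games among rules that use $r$ lists. The following is our main result.

**Theorem 3.** The sequence $\tau(N,r_N)$ is bounded if and only if $\liminf r_N/\log_2N>1$. More precisely:

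(a) If a rule has halving time $\tau$ on CGT games and uses $r$ lists in its first $\tau$ sweeps, then
$$\tau\ge\frac{N-1}{2^{r+3}}\qquad\text{and}\qquad r\ge\Big(1+\frac1{32\tau}\Big)\Big\lfloor\log_2\frac{N-1}{16\tau}\Big\rfloor. \tag{3}$$

(b) Fix $\delta>0$, and form a menu from $r\ge(1+\delta)\log_2N$ independent uniformly random lists. With probability at least $1-N^{-\delta}$, its menu rule has halving time at most $C_\delta K$ on $K$-regular games, for every $K$. The constant $C_\delta$ depends only on $\delta$.

(c) For every $r\ge1$, some menu rule with $r$ lists has halving time
$$O\big(K\,(N2^{-r}+\tilde r)^2\,\tilde r^2\big),\qquad \tilde r=r\ln(6r), \tag{4}$$
on $K$-regular games.

*Proof:* See Appendix E.

The menu in (b) is drawn once. It then works for all these games, including those chosen with knowledge of the menu.

### C. The amount of randomness

If the first $\tau$ lists are determined by $b$ random bits, then (3) applies with $r=\tau2^b$. Hence
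$$\tau2^b+\log_2(8\tau)\ge\log_2(N-1).$$
Every deterministic rule therefore has $\tau\ge(1-o(1))\log_2N$, and a bounded $\tau$ requires $b\ge\log_2\log_2N-O(1)$. Conversely, part (b) with $\delta=1$ gives a bounded halving time with $\lceil\log_2\log_2N\rceil+1$ bits per sweep.

### D. The role of the storage limits

**Theorem 4.** Consider CGT games with $\mathcal X_n=\mathbb R$ for all $n$. Repeating one list has halving time $\Theta(N^2)$. For every $N$, there are two lists whose strict alternation has halving time bounded by an absolute constant.

*Proof:* See Appendix F.

The first assertion is the slowdown found in [4], and is included for comparison. By the second, the need for $\log_2N$ lists and the need for randomness both come from the storage limits.

## IV. Prospect Theoretic Analysis

As in the equilibrium analysis of [1], we consider framing without diminishing sensitivity. Prosumer $n$ has a reference point $R_n$ and a loss multiplier $\lambda_n\ge1$. It maximizes $\mathbb E\min\{U_n-R_n,\ \lambda_n(U_n-R_n)\}$. We also allow $\mathcal X_n$ to be a closed subinterval of the original action set, for example because of a storage reserve.

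**Theorem 5.** Suppose that, for some $\omega\in[0,1)$,
$$(\lambda_n-1)|x|\le2\omega\,(k_n+x)\qquad\text{for all }n\in\mathcal N,\ x\in\mathcal X_n. \tag{5}$$
Then the PT game is $K$-regular with $K=(1+\omega)/(1-\omega)$, for all reference points.

*Proof:* See Appendix G.

For example, prosumers with $k_n=0$ and the value $\lambda_n=2.25$ used in [1] give $K=13/3$. For fixed $\omega$, the class defined by (5) contains all CGT games, since one may take $\lambda_n=1$. Its threshold is therefore exactly that of Theorem 3.

## V. Conclusion

We have determined how many lists a bid-independent polling rule needs for a worst-case halving time independent of the number of prosumers. Under CGT, two lists suffice without storage limits. With storage limits the threshold is $\log_2N$, and it is unchanged by piecewise linear loss aversion under (5).

Several questions remain open. Below the threshold, our bounds leave a gap between $N2^{-r}$ and roughly its square. Our menus are random rather than explicit, and the constant in Theorem 1 is too large for numerical use. We do not know whether a deterministic rule can attain a polylogarithmic halving time, and we have not treated diminishing sensitivity.

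## References

[1] G. El Rahi, S. R. Etesami, W. Saad, N. Mandayam, and H. V. Poor, "Managing price uncertainty in prosumer-centric energy trading: A prospect-theoretic Stackelberg game approach," arXiv:1709.06071.

[2] A.-H. Mohsenian-Rad, V. W. S. Wong, J. Jatskevich, R. Schober, and A. Leon-Garcia, "Autonomous demand-side management based on game-theoretic energy consumption scheduling for the future smart grid," *IEEE Trans. Smart Grid*, vol. 1, 2010.

[3] P. Jacquot, O. Beaude, S. Gaubert, and N. Oudjane, "Analysis and implementation of a hourly billing mechanism for demand response management," arXiv:1712.08622.

[4] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," arXiv:1604.07130.

[5] P. Richtárik and M. Takáč, "Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function," *Math. Program.*, vol. 144, 2014.

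[6] C.-P. Lee and S. J. Wright, "Random permutations fix a worst case for cyclic coordinate descent," arXiv:1607.08320.

[7] M. Gürbüzbalaban, A. Ozdaglar, N. D. Vanli, and S. J. Wright, "Randomness and permutations in coordinate descent methods," arXiv:1803.08200.

[8] D. Kim, J. Lee, and C. Yun, "Provable benefit of random permutations over uniform sampling in stochastic coordinate descent," arXiv:2505.23152.

[9] "Tight complexity of randomly permuted coordinate descent," arXiv:2612.09654.

[10] W. Novshek, "On the existence of Cournot equilibrium," *Rev. Econ. Stud.*, vol. 52, 1985.

[11] P. Dubey, O. Haimanko, and A. Zapechelnyuk, "Strategic complements and substitutes, and potential games," *Games Econ. Behav.*, vol. 54, 2006.

[12] B. Mohar, "Isoperimetric numbers of graphs," *J. Combin. Theory Ser. B*, vol. 47, 1989.

## Appendix A: Proof of Lemma 1

(i) The equation for $\chi_n(v)$ has a unique solution by contraction. For two values of $v$, the differences satisfy $\Delta x=\gamma(\Delta v+\Delta x)$ for some $\gamma\in[0,\frac K{K+1}]$. Hence $0\le\Delta x/\Delta v\le K$. A profile is an NE exactly when $x_n=\chi_n(x_0)$ for all $n$. Since $\sum_{\mathcal N_0}\chi_n$ is an increasing bijection of $\mathbb R$, there is exactly one such profile.

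(ii) The map $\chi_n$ is onto $\mathcal X_n$ because $\phi_n$ is. Writing $x=\chi_n(y)$ gives $g_n(x,z)=\int_z^y(x-\chi_n(v))\,dv$. By the Lipschitz bound, this is at least $(x-\chi_n(z))^2/(2K)$. The same formula gives
$$g_n(x,v^*)-g_n(\chi_n(z),v^*)=g_n(x,z)+(x-\chi_n(z))(z-v^*).$$
A poll replaces $(x_0,x_n)$ by $(z,\chi_n(z))$ and preserves their sum. Adding the identities for the indices $0$ and $n$ cancels the last terms and proves (ii).

(iii) Under CGT, $\chi_n$ is the projection onto $\mathcal X_n$, so $g_n(x,v^*)=\frac12(x-v^*)^2-\frac12(x_n^*-v^*)^2$. Thus $G=\frac12\sum_{\mathcal N_0}(x_n^2-x_n^{*2})$. The derivative of $-\alpha G$ in the bid $x_n$ is $\alpha(x_0-x_n)$, which is also that of $\mathbb EU_n$. So $-\alpha G\le0$ is an exact potential. ∎

## Appendix B: Auxiliary Lemmas for the Proof of Theorem 1

The proof adapts the level-set idea behind Cheeger's inequality [12]. The new difficulty is that prosumers near their limits can move the margin in many small steps while $G$ hardly falls. To control this, we cap each prosumer's contribution at each scale.

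Put $\eta=2^{-25}h/\ell$. Fix a profile $\boldsymbol x$ and consider one sweep, whose list has an $(\ell,h)$-interleaving law. Primes denote quantities after the sweep. Let $z_n$ be the margin just after $n$ is polled, so that $x_n'=\chi_n(z_n)$ for $n\in\mathcal N$. Place index $0$ at the front of every list, with $z_0=x_0$.

Let $\Delta_n=|x_n'-x_n|$ for $n\in\mathcal N_0$, and define
$$J(t)=\sum_{n\in\mathcal N}(\Delta_n-t)_+,\qquad I(s)=\sum_{n\in\mathcal N}\big[(x_n-\chi_n(z_n+s))_++(\chi_n(z_n-s)-x_n)_+\big].$$
By Lemma 1, the decrease of the gap is
$$D:=G-G'=\int_0^\infty J(t)\,dt+\int_0^\infty I(s)\,ds. \tag{6}$$
For $s>0$, define the capped sums
$$F_s^+(v)=\sum_{n\in\mathcal N_0}\min\{\eta s,(x_n-\chi_n(v))_+\},\qquad F_s^-(v)=\sum_{n\in\mathcal N_0}\min\{\eta s,(\chi_n(v)-x_n)_+\},$$
and set
$$\psi(s)=\sup_v\min\{F_s^+(v+s),F_s^-(v)\},\qquad \Phi=\int_0^\infty\psi(s)\,ds.$$

**Lemma 2.** $\dfrac{\eta}{60K}\,G\le\Phi\le2G$.

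*Proof:* Shift the argument of the $\chi_n$ so that $v^*=0$. Let
$$T^+(s)=\sum_{\mathcal N_0}(x_n-\chi_n(s))_+,\qquad T^-(s)=\sum_{\mathcal N_0}(\chi_n(-s)-x_n)_+,\qquad T=T^++T^-.$$
Then $G=\int_0^\infty T$ and $T^+(0)=T^-(0)=:M$. Every $v$ satisfies $v+s\ge s/2$ or $v\le-s/2$. Hence $\psi(s)\le T(s/2)$, which gives the upper bound.

For the lower bound we may assume $M>0$. Each index contributes at most $2Ks$ to $T^\pm(a)-T^\pm(a+2s)$, so
$$F_s^\pm(\pm a)\ge\frac\eta{2K}\big(T^\pm(a)-T^\pm(a+2s)\big).$$
Let $\sigma>0$ be the least number with $T^+(2\sigma)\le M/2$ and $T^-(2\sigma)\le M/2$. For $s\ge\sigma$ we have $F_s^\pm(0)\ge\eta M/(4K)$. Taking $v=0$ and $v=-s$ then gives $\psi(s)\ge\frac\eta{4K}(T^\pm(s)-T^\pm(3s))$ for both signs. Therefore
$$\Phi\ge\frac\eta{8K}\int_\sigma^\infty\big(T(s)-T(3s)\big)ds\ge\frac\eta{12K}\int_\sigma^\infty T.$$
Finally, $\int_0^\sigma T\le2M\sigma$ and $\int_\sigma^{2\sigma}T\ge M\sigma/2$, so $G\le5\int_\sigma^\infty T$. ∎

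A *labeling* assigns $0$ or $1$ to each index in $\mathcal N_0$, and may depend on the list. Let $S$ be the number of label changes along the list.

**Lemma 3.** Let $\mu,\nu\in[0,c]^{\mathcal N_0}$ be nonrandom vectors, each with sum at least $w$. For any labeling, put
$$X=cS+\sum_{n\text{ labeled }0}\mu_n+\sum_{n\text{ labeled }1}\nu_n.$$
Then $\mathbb EX\ge w/(4\ell)$. If $w\ge4\ell c$, then $\mathbb EX\ge hw/8$.

*Proof:* Scale so that $c=1$. Either some label changes or all labels agree, so $X\ge\min\{1,w\}$. This settles the case $w<4\ell$.

Suppose $w\ge4\ell\ge8$, and put $m=\lfloor(w-1)/2\rfloor\ge w/4\ge\ell$. The restrictions of $\mu$ and $\nu$ to $\mathcal N$ have sums at least $2m$. Each therefore dominates a convex combination of indicators of $2m$-element sets. Any two such sets have disjoint $m$-element subsets.

Since $X$ is affine and nondecreasing in $(\mu,\nu)$, it suffices to treat the indicators of disjoint $m$-element sets $A,B$. Each pair counted by $\mathrm{alt}_\pi(A,B)$ either spans a label change or contains an index charged in $X$. An index lies in at most two such pairs. Thus $2X\ge\mathrm{alt}_\pi(A,B)$, and $\mathbb EX\ge hm/2\ge hw/8\ge w/(4\ell)$. ∎

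For a band $[a,a+s]$, let $U^+$ and $U^-$ be the total upward and downward distances that the margin travels inside the band during the sweep.

**Lemma 4.** We have $U^+\le F_s^+(a)+J(\eta s)$ and $U^-\le F_s^-(a+s)+J(\eta s)$. Moreover, there is a labeling in which label $0$ implies $z_n<a+s$, label $1$ implies $z_n>a$, and
$$sS\le4\min\{F_s^+(a),F_s^-(a+s)\}+4J(\eta s)+s\,\mathbf 1\{\Delta_0\ge s/2\}. \tag{7}$$

*Proof:* A poll that contributes to $U^+$ has $z_n>a$. It contributes at most $\Delta_n=x_n-\chi_n(z_n)\le x_n-\chi_n(a)$. Writing $\Delta_n=\min\{\eta s,\Delta_n\}+(\Delta_n-\eta s)_+$ gives the bound on $U^+$. The bound on $U^-$ is symmetric.

Give label $1$ when $z_n\ge a+s$ and label $0$ when $z_n\le a$. Every other index copies the preceding label. Initial indices copy the first forced label, or get $0$ if there is none. Each label change then requires a separate full crossing of the band, so
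$$sS\le U^++U^-\le2\min\{U^+,U^-\}+\min\{s,\Delta_0\}.$$
If $\Delta_0<s/2$ and $S\ge1$, the last term is at most $sS/2$ and can be absorbed on the left. In the other cases (7) is immediate. ∎

## Appendix C: Proof of Theorem 1

**Step 1: comparing two scales.** Fix $s>0$ and $v$. By the definition of $\psi$, either $F_s^+(v+3s)\le\psi(s)$ or $F_s^-(v+2s)\le\psi(s)$. Apply Lemma 4 with $a=v+3s$ in the first case and $a=v+s$ in the second. The minimum in (7) is then at most $\psi(s)$.

Let $\mu$ and $\nu$ be the vectors of summands of $F_{5s}^+(v+5s)$ and $F_{5s}^-(v)$, and let $c=5\eta s$. Label $0$ implies $z_n+s<v+5s$, and label $1$ implies $z_n-s>v$. So the two sums in $X$ total at most $I(s)$, with index $0$ contributing nothing. Apply Lemma 3 and take the supremum over $v$:
$$\frac{\psi(5s)}{4\ell}\le20\eta\,\psi(s)+\mathbb E\big[20\eta J(\eta s)+I(s)+5\eta s\,\mathbf 1\{\Delta_0\ge s/2\}\big].$$
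Integrating over $s$ and using (6) gives
$$\frac\Phi{20\ell}\le20\eta\,\Phi+20\,\mathbb ED+10\eta\,\mathbb E\Delta_0^2. \tag{8}$$

**Step 2: the net movement of the margin.** Fix $s>0$ and put $a_i=x_0+is$. Abbreviate $J=J(\eta s)$ and $I=I(s)$, and let $Z=\psi(s)+\mathbb E[\psi'(s)+J+I]$. We claim that
$$s\,\mathbb P(x_0'\ge a_8)\le128Z/h. \tag{9}$$
If $F_s^+(a_7)\le s/2$, then crossing $[a_7,a_8]$ upward forces $J\ge s/2$ by Lemma 4. Markov's inequality gives (9). The claim is also trivial if $Z\ge hs/128$. It remains to rule out the case
$$F_s^+(a_7)>s/2\qquad\text{and}\qquad Z<hs/128.$$

Call a list *good* if $J+I\le s/2$. Good lists exist because $Z<s/2$. On a good list some $z_n$ exceeds $a_6$, since otherwise $I\ge F_s^+(a_7)>s/2$.

Take a good list and $i\in\{0,3\}$. Consider the polls up to and including the first one that takes the margin above $a_{i+1}$. Together they move the margin upward by at least $s$ inside $[a_i,a_{i+1}]$. The last of them contributes at most $\eta s+(\Delta_n-\eta s)_+$. Every other contributing poll has $a_i<z_n\le a_{i+1}$, and contributes at most
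$$\Delta_n\le\min\{\eta s,\chi_n(a_{i+2})-\chi_n(z_n)\}+(\Delta_n-\eta s)_++(x_n-\chi_n(z_n+s))_+.$$
It follows that
$$\sum_{n\in\mathcal N:\ a_i<z_n\le a_{i+1}}\min\{\eta s,\chi_n(a_{i+2})-\chi_n(z_n)\}\ge s-\eta s-J-I\ge s/4. \tag{10}$$

For $i=0$, (10) shows that $(F_s^-)'(a_2)\ge s/4$ on every good list. For $i=3$, it shows that the nonrandom numbers $\min\{\eta s,\chi_n(a_5)-\chi_n(a_3)\}$, $n\in\mathcal N$, sum to at least $s/4$. Scale them down to a vector $\nu$ with sum exactly $s/4$, and set $\nu_0=0$.

Let $\mu$ be the vector of summands of $F_s^+(a_7)$, let $c=\eta s$, and use the labeling of Lemma 4 for the band $[a_5,a_6]$. We bound the three terms of $X$.

- Since $\psi(s)<s/2<F_s^+(a_7)$, we have $F_s^-(a_6)\le\psi(s)$. Hence $cS\le\eta(4\psi(s)+4J+s)$.
- Label $0$ implies $z_n+s<a_7$, so the sum of $\mu_n$ over label $0$ is at most $I$.
- For $n\in\mathcal N$, label $1$ implies $x_n'\ge\chi_n(a_5)$. So the sum of $\nu_n$ over label $1$ is at most $\min\{s/4,(F_s^+)'(a_3)\}$. On a good list this is at most $\psi'(s)$, because $(F_s^-)'(a_2)\ge s/4$. On any other list it is at most $s/4\le J+I$.

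Thus $\mathbb EX\le\eta s+2Z$. Since $s/4\ge4\ell c$, Lemma 3 gives $\mathbb EX\ge hs/32$. As $\eta\le h/64$, we obtain $Z\ge hs/128$, a contradiction. This proves (9).

Reversing all signs gives the same bound for downward movement, so $s\,\mathbb P(\Delta_0\ge8s)\le256Z/h$. Integrating over $s$ yields
$$\mathbb E\Delta_0^2\le\frac{2^{15}}h\big(\Phi+\mathbb E\Phi'+\mathbb ED/\eta\big). \tag{11}$$

**Step 3: summing over sweeps.** Substituting (11) into (8) gives
$$\Phi\le\frac{2^{23}\ell}h\big(\eta\Phi+\eta\,\mathbb E\Phi'+\mathbb ED\big).$$
By the choice of $\eta$, this reads $3\Phi\le\mathbb E\Phi'+\mathbb ED/\eta$. Apply it to each sweep, conditionally on the past, and sum over $t$ sweeps. By Lemma 2 and the monotonicity of $G$,
$$2\sum_{j<t}\mathbb E\Phi(\boldsymbol x^j)\le\mathbb E\Phi(\boldsymbol x^t)+G(\boldsymbol x^0)/\eta\le2G(\boldsymbol x^0)/\eta.$$
Each $\mathbb E\Phi(\boldsymbol x^j)$ with $j<t$ is at least $\frac\eta{60K}\mathbb EG(\boldsymbol x^t)$. Hence $\mathbb EG(\boldsymbol x^t)\le\frac{60K}{\eta^2t}G(\boldsymbol x^0)$, and $\tau\le\lceil120K/\eta^2\rceil$. ∎

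## Appendix D: Proof of Theorem 2

Give every prosumer capacity $2$. Take $\mathcal X_n=[-1,1]$ on $A\cup B$ and $\mathcal X_n=[1,3]$ elsewhere. Set $\theta=-\alpha(N-2m)$, with $\alpha$ small enough that all prices lie in $[\rho_{\min},\rho_{\max}]$. Start with bids $-1$ on $B$ and $1$ everywhere else. Then $x_0=v^*=0$ and $G(\boldsymbol x^0)=m$.

A poll replaces $x_n$ by the projection of $(x_0+x_n)/2$ onto $\mathcal X_n$. By induction, the margin stays in $[-1,1]$ and the prosumers outside $A\cup B$ never move.

During a run of polls of $A$ that is not interrupted by $B$, the quantity $x_0+\sum_Ax_n$ is constant. So $\sum_Ax_n$ changes by at most $2$ during the run. A list $\pi$ has at most $\mathrm{alt}_\pi(A,B)$ such runs, and the same holds for $B$.

Let $\Sigma=\sum_{t\le\tau}\mathrm{alt}_{\pi_t}(A,B)$. After $\tau$ sweeps, $\sum_Ax_n\ge m-2\Sigma$ and $\sum_Bx_n\le-m+2\Sigma$. By the Cauchy–Schwarz inequality,
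$$G(\boldsymbol x^\tau)\ge\frac12\sum_{A\cup B}x_n^2\ge\frac{(m-2\Sigma)_+^2}m\ge m-4\Sigma.$$
Since $\mathbb EG(\boldsymbol x^\tau)\le m/2$, we get (1). ∎

## Appendix E: Proof of Theorem 3

**Part (a).** We first use a standard halving argument. For any $j\ge1$ lists, there are disjoint sets $A,B$ of equal size at least $(N-1)/2^j$ with $\mathrm{alt}(A,B)=1$ in each list.

Start with the first and last $\lfloor N/2\rfloor$ members of the first list. Given sets of size $m$, split their union into two halves along the next list. One set has at least $m/2$ members in the first half, and the other set has equally many in the second half. Keep those members and continue.

Taking $j=r$ and applying (1) gives the first inequality in (3).

For the second, let $m=16\tau$ and $j=\lfloor\log_2((N-1)/m)\rfloor$. We may assume $j\ge1$. Separate two $m$-element sets in the $\min\{j,r\}$ lists with the largest expected use during the first $\tau$ sweeps. The remaining lists account for an expected fraction $p\le(1-j/r)_+$ of these sweeps. Since $\mathrm{alt}\le2m$ always, (1) gives $2\tau\le\tau(1+2mp)$. Thus $1-j/r\ge1/(32\tau)$, which implies the second inequality.

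**Parts (b) and (c).** Fix $h\in(0,1]$ and disjoint sets $A,B$ of size $m\ge1/h$. In a uniformly random list, their pattern is uniform among $\binom{2m}m\ge4^m/(2\sqrt m)$ binary strings. Summing over all binary strings gives
$$\mathbb E\,h^{\mathrm{alt}(A,B)}\le4\sqrt m\,\Big(\frac{1+h}2\Big)^{2m}.$$
By Markov's inequality, the probability that $r$ independent lists have fewer than $hmr$ alternations in total is at most
$$\Big[h^{-h/2}(4\sqrt m)^{1/(2m)}\frac{1+h}2\Big]^{2mr}\le\Big[\frac12\Big(\frac6h\Big)^h\Big]^{2mr}.$$
Here we used $1+h\le e^h$ and $(4\sqrt m)^{1/(2m)}\le(4/\sqrt h)^{h/2}$.

There are at most $(eN/m)^{2m}$ pairs of sets. So the uniform law on the menu fails to be $(\ell,h)$-interleaving with probability at most
$$\sum_{m\ge\ell}\beta^{2m},\qquad \beta=\frac{eN}{\ell\,2^r}\Big(\frac6h\Big)^{hr}.$$
For (b), choose $h=h(\delta)$ with $(6/h)^h\le2^{\delta/(2+2\delta)}$, and let $\ell=6/h$. Then $\beta\le\frac12N^{-\delta/2}$, and the sum is at most $N^{-\delta}$.

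For (c), choose $h=1/(2\tilde r)$ and $\ell=4\tilde r+2e^2N2^{-r}$. Since $12\tilde r\le(6r)^2$, we have $(6/h)^{hr}\le e$. Thus $\beta\le1/2$ and the sum is less than $1$.

In both cases Theorem 1 gives the stated bound. The first assertion of the theorem follows from (b) and the second inequality in (3). ∎

## Appendix F: Proof of Theorem 4

Without limits, a poll replaces both $x_0$ and $x_n$ by their average. Also, $G=\frac12\min_v\sum_{\mathcal N_0}(x_n-v)^2$.

**One list.** The upper bound is Theorem 1. For the lower bound, the successive margins satisfy $2u_t=u_{t-1}+u_{t-N}$. This recurrence has the solution $u_t=e^{\zeta t}$ whenever
$$(N+1)\zeta=2\pi i+\big[\zeta-\log(2-e^{-\zeta})\big].$$
The bracket is analytic near $0$ and is $O(|\zeta|^2)$. For large $N$, contraction on the disc $|\zeta|\le7/N$ gives a nonzero root with $\operatorname{Re}\zeta=O(N^{-3})$.

A sweep multiplies the corresponding complex profile by $e^{N\zeta}\ne1$, so its conserved coordinate sum is zero. Its real and imaginary parts are therefore trajectories for $\theta=0$. The sum of their gaps shrinks by a factor $1-O(N^{-2})$ per sweep. Hence $\tau=\Omega(N^2)$.

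**Two lists.** View each list as a path on $\mathcal N$. We use the usual counting argument for expanders. Fix the first path, draw the second uniformly, and put $\gamma=1/50$.

For $50<m\le N/2$, at most $2(eN/(\gamma m))^{\gamma m}$ sets have at most $\gamma m$ boundary edges in a given path. The expected number of $m$-element sets with this property in both paths is therefore at most
$$4\Big(\frac{eN}{\gamma m}\Big)^{2\gamma m}\Big(\frac mN\Big)^m\le4\Big[\frac{(2e/\gamma)^{2\gamma}}2\Big]^m\le4(0.63)^m.$$
These terms sum to less than $1$. Every smaller nonempty proper subset has at least one boundary edge. So some union of two paths has edge expansion at least $\gamma$, and its degrees are at most $4$.

Let $\mathcal E_j(\boldsymbol x)$ be the sum of squared differences along path $j$, and let $\hat x$ be the mean bid. Cheeger's inequality [12] states that edge expansion $\gamma$ and maximum degree $d$ give a Laplacian spectral gap of at least $\gamma^2/(2d)$. Hence
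$$\mathcal E_1(\boldsymbol x)+\mathcal E_2(\boldsymbol x)\ge\frac{\gamma^2}8\sum_{n\in\mathcal N}(x_n-\hat x)^2. \tag{12}$$

In a sweep along $\pi$, let $d_t$ be the $t$th increment of the margin. Then $D=\sum_td_t^2$, $x_{\pi(1)}-x_0=2d_1$, and $x_{\pi(t+1)}-x_{\pi(t)}=2d_{t+1}-d_t$.

Let $D_1,D_2$ be the decreases in two consecutive sweeps along the two lists, starting from $\boldsymbol x$. The first sweep moves the bids by Euclidean distance $\sqrt{D_1}$. It follows that
$$\sqrt{\mathcal E_1(\boldsymbol x)}\le3\sqrt{D_1},\qquad\sqrt{\mathcal E_2(\boldsymbol x)}\le3\sqrt{D_2}+2\sqrt{D_1},\qquad(x_0-x_{\pi_1(1)})^2\le4D_1.$$
With (12), these give $G(\boldsymbol x)\le C'(D_1+D_2)$ for an absolute constant $C'$. Each pair of sweeps thus removes a fixed fraction of the gap. ∎

## Appendix G: Proof of Theorem 5

We drop the index $n$ and write $y=\bar x_{-n}$. For each $\rho_f$, the framed payoff is a minimum of two $2\alpha$-strongly concave functions of $x$. So the best response $\phi(y)$ is unique and continuous. It reaches the two ends of $\mathcal X$ for large $|y|$, and is therefore onto.

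Consider the open set of $y$ on which $x=\phi(y)$ is interior. There the stored energy $c=k+x$ is positive, and $U-R=c(\rho_f-b)$ with $b=(\rho x+R)/c$. Let $f$ be the density of $\rho_f$, let $q=\mathbb P(\rho_f<b)$, and put
$$M=1+(\lambda-1)q,\qquad p(b)=\frac1M\Big(\bar\rho+(\lambda-1)\int_{-\infty}^btf(t)\,dt\Big).$$
The derivative of the expected payoff in $x$ is $M\,(p(b)-\rho-\alpha x)$, which is locally Lipschitz in $(x,y)$. By strong concavity, $\phi$ is locally Lipschitz on this set, and it satisfies $\rho+\alpha x=p(b)$.

Write $\rho_d=\rho_{\max}-\rho_{\min}$. For $b$ inside the support of $\rho_f$,
$$p'(b)=\frac{(\lambda-1)(b-p)}{\rho_dM},\qquad b-p=\rho_d\,\frac{2q-1+(\lambda-1)q^2}{2M}.$$
The last numerator lies in $[-1,M]$, and $p'=0$ outside the support. Hence $|p'|\le(\lambda-1)/2$ and $p'(b)(b-p)\ge0$.

Set $p'=0$ at the two endpoints of the support. The chain rule then holds almost everywhere, because $db/dy=0$ almost everywhere on any level set of $b$. Differentiating $cb=\rho x+R$ gives $c\,db/dy=\alpha x-(b-p)\phi'$. Differentiating the first-order condition now yields
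$$\phi'(y)=-\frac{1-p'(b)\,x/c}{2+p'(b)(b-p)/(\alpha c)}.$$
By (5), $|p'(b)\,x/c|\le\omega$. So $-(1+\omega)/2\le\phi'\le0$ almost everywhere on the open set.

If $\phi(y_1)\ne\phi(y_2)$, continuity gives a subinterval on which $\phi$ passes from one value to the other while staying strictly between them. The slope bound therefore holds on all of $\mathbb R$. Finally, $(1+\omega)/2=K/(K+1)$ for $K=(1+\omega)/(1-\omega)$. ∎
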